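# A Short Proof of Falk's Theorem on Lagrange Multipliers for Strictly Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a program with a strictly convex objective function and concave constraint functions, all continuous on a closed convex subset of $E^n$. Falk showed that the multipliers for which the Lagrangian attains its minimum form a convex set, open relative to the nonnegative orthant. He also showed that on this set the minimizer is continuous and the minimum value is concave and continuously differentiable. This paper derives these facts from a single limit, obtained by adding a linear term to the Lagrangian and minimizing over one fixed ball. No estimates on spheres, recession directions, or conjugate functions are needed. The proof also covers Falk's more general hypothesis, under which his assertions of openness and of one-sided differentiability are shown to need a qualification.

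## 1. INTRODUCTION

Minimizing the Lagrangian of a nonlinear program, for each fixed multiplier, produces an auxiliary function of the multipliers. Falk [1] defined this function on the set $D$ where the minimum is attained. His main result (Theorems 7–10 of [1], with Theorem 1) says that, for a strictly convex program, $D$ is relatively open and convex, the minimizer is continuous, and the auxiliary function is concave and continuously differentiable. No compactness or growth condition is assumed, so the difficulty is to keep minimizers from escaping to infinity.

Falk meets this difficulty three times. He proves openness by one estimate on a sphere and continuity by another. For the convexity of $D$ he quotes a theorem of Fenchel [2] on level sets.

Later work allows the first two arguments to be merged. One may use the lemma on nearness of minimizers of Hjort and Pollard [3, Lemma 2]. One may also follow Newey and McFadden [4, Theorem 2.7], who optimize over a compact ball and then pass from a local to a global optimum. The convexity of $D$ still calls for a further fact, namely that a closed convex function with a unique minimizer has bounded level sets. This is ordinarily proved through recession directions (Rockafellar [5, Corollary 8.7.1]) or by estimating chords through a sphere (as in [3, proof of Theorem 4.2]). For affine constraints there is also the duality between essential strict convexity and essential smoothness [5, Theorem 26.3], recently reexamined by Bauschke, Luo, and Wang [6]. That theorem, however, contains the difficulty at issue.

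The purpose of this paper is to show that no separate theory of level sets is required. The ball argument is run once, with a term $-\langle p,x\rangle$ added to the Lagrangian. Varying the multiplier then gives openness and continuity, and varying $p$ gives the convexity of $D$. Apart from uniqueness of the minimizer, convexity in $x$ is used only to say that a local minimum is global.

The individual devices are known. The ball argument is that of [4]. The link between small linear perturbations and bounded level sets is due to Moreau and Rockafellar (see [5, Corollary 14.2.2]); only its immediate direction is needed here. The differentiation step is the vector form of an argument that Falk credits to G. P. McCormick. The contribution is the arrangement in which one limit does the work of all three arguments above.

Section 2 gives the definitions and one elementary inequality. Section 3 contains the main theorem and its proof, followed by an example showing that Falk's most general wording needs a correction. In Sec 4 his two theorems relating the solutions of the given and auxiliary problems are recovered.

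## 2. THE GENERAL CASE

Let $C\subset E^n$ be nonempty, and let $\phi:E^n\to E^1$ and $f:E^n\to E^m$. The given problem is

$$\text{minimize }\{\phi(x): f(x)\ge 0,\ x\in C\}. \tag{1}$$

Write $U=\{u\in E^m:u\ge0\}$ and

$$\lambda(x,u)=\phi(x)-\langle u,f(x)\rangle .$$

Let $D$ consist of those $u\in U$ for which $\lambda(\cdot,u)$ has a minimizer on $C$. For $u\in D$, denote the minimum value by $\gamma(u)$ and the set of minimizers by $X(u)$. The auxiliary problem is

$$\text{maximize }\{\gamma(u):u\in D\}. \tag{2}$$

As a pointwise minimum of affine functions, $\gamma$ is concave on every convex subset of $D$. If $x$ is feasible for problem 1 and $u\in D$, then

$$\gamma(u)\le\lambda(x,u)\le\phi(x). \tag{3}$$

**Lemma 1**

If $u,v\in D$, $x\in X(u)$, and $y\in X(v)$, then

$$-\langle v-u,f(y)\rangle\le\gamma(v)-\gamma(u)\le-\langle v-u,f(x)\rangle. \tag{4}$$

*Proof:* The right-hand inequality says that $\gamma(v)\le\lambda(x,v)$, and the left-hand one says that $\gamma(u)\le\lambda(y,u)$. ∎

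## 3. THE STRICTLY CONVEX CASE

Put

$$K=\{u\in U:\lambda(\cdot,u)\text{ is convex on }C\}.$$

This set is convex because $\lambda$ is affine in $u$. In the principal case, where $\phi$ is strictly convex and every $f_i$ is concave, each $\lambda(\cdot,u)$ with $u\in U$ is strictly convex and **$K$ is simply the orthant $U$**. Unit vectors are denoted by $e^i$.

**Theorem 1** (Falk)

Let $C$ be closed and convex, and let $\phi$ and $f$ be continuous on $C$. Suppose that $\lambda(\cdot,u)$ is strictly convex on $C$ for every $u\in D$, so that $D\subset K$ and $X(u)$ is a single point. Then:

(a) $D$ is open relative to $K$, and $X$ is continuous on $D$.

(b) $D$ is convex, and $\gamma$ is concave on $D$.

(c) For each $u\in D$, as $v\to u$ in $D$,

$$\gamma(v)=\gamma(u)-\langle v-u,f(X(u))\rangle+o(\|v-u\|). \tag{5}$$

In particular, $\gamma$ is continuously differentiable on $\operatorname{int}D$, with $\nabla\gamma(u)=-f(X(u))$. At any $u\in D$, the right-hand partial derivative $\partial\gamma/\partial u_i^+$ exists and equals $-f_i(X(u))$ provided that $u+he^i\in K$ for some $h>0$. This always holds when $K=U$.

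*Proof:* Fix $u\in D$. Put $a=X(u)$ and $B=\{x\in C:\|x-a\|\le1\}$. For $v\in K$ and $p\in E^n$, choose a point $y(v,p)$ that minimizes the convex function

$$x\mapsto\lambda(x,v)-\langle p,x\rangle \tag{6}$$

over the compact set $B$.

Let $(v,p)\to(u,0)$. Function 6 is no larger at $y(v,p)$ than at $a$, so every cluster point $z$ of $y(v,p)$ satisfies $\lambda(z,u)\le\lambda(a,u)$ and therefore equals $a$. Since $B$ is compact, $y(v,p)\to a$. Once $\|y(v,p)-a\|<1$, the point $y(v,p)$ is a local minimizer of function 6 on $C$, and hence a global one. Thus:

$$\text{for }(v,p)\in K\times E^n\text{ near }(u,0),\quad y(v,p)\text{ minimizes function 6 over all of }C. \tag{7}$$

(a) Take $p=0$ in statement 7. Every $v\in K$ near $u$ belongs to $D$, and $X(v)=y(v,0)\to X(u)$ as $v\to u$.

(b) Take $v=u$ and $p=\pm\delta e^j$ in statement 7, with $\delta>0$ small. The $2n$ functions $\lambda(x,u)\mp\delta x_j$ are then bounded below on $C$. Hence, for some $M$,

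$$\lambda(x,u)\ge\delta\max_j|x_j|-M\qquad(x\in C). \tag{8}$$

Each point of $D$ has such a bound. If $w$ is a convex combination of two points of $D$, the same combination of their bounds is a bound of this form for $\lambda(\cdot,w)$. The level sets of $\lambda(\cdot,w)$ in $C$ are therefore compact, and $w\in D$. Concavity was noted in Sec 2.

(c) By Lemma 1, the remainder in Eq 5 has absolute value at most

$$\|v-u\|\,\|f(X(v))-f(X(u))\|,$$

and the second factor tends to zero by (a). This gives Eq 5 and the continuity of the gradient. If $u+he^i\in K$, then $u+te^i\in D$ for small $t>0$ by (a), and Eq 5 gives the right-hand derivative. ∎

When $K=U$, these are exactly the conclusions of Theorems 7–10 of [1]. Falk states openness relative to $U$ assuming only strict convexity for $u\in D$, but his proof also uses convexity at neighboring multipliers. Without it the statement is false.

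**Example 1**

Let $C=E^1$, $\phi(x)=x^2$, and $f(x)=x^4-1$. For $u>0$ the Lagrangian is unbounded below. Thus $D=\{0\}$, and $\lambda(\cdot,0)$ is strictly convex. Yet $D$ is not open in $U$, and $\gamma$ has no right-hand derivative. Moreover, $u=0$ solves problem 2 while $X(0)=0$ is infeasible for problem 1, so Theorem 11 of [1] needs a qualification as well.

Nothing true is lost by introducing $K$. Since $D\subset K$, the set $D$ can be open in $U$ only if $K$ is a neighborhood of $D$ in $U$, and then (a) shows that it is open. Likewise, $\partial\gamma/\partial u_i^+$ has a meaning only under the proviso in (c).

**Remark on continuity**

Falk uses the continuity of $\phi$ and $f$ without listing it as a hypothesis. It is automatic when $\phi$ and the $-f_i$ are convex on $E^n$, because a finite convex function on $E^n$ is continuous [5, Corollary 10.1.1].

It can also be omitted if one assumes only that $\lambda(\cdot,u)$ is strictly convex on $E^n$ for $u\in D$. In that case define $K$ by convexity on $E^n$, and let $P$ be the orthogonal projection onto the span of $K-K$. For $u,v\in K$ the function $\langle v-u,f\rangle=\lambda(\cdot,u)-\lambda(\cdot,v)$ is continuous, so $Pf$ is continuous. For fixed $u\in K$, the identity

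$$\lambda(x,v)=\lambda(x,u)-\langle v-u,Pf(x)\rangle$$

shows that $\lambda$ is jointly continuous on $C\times K$. The proof above now applies, with $Pf$ in place of $f$ in the remainder bound. If $\operatorname{int}D$ is nonempty, then $Pf=f$, so the gradient is still continuous there.

## 4. SOME APPLICATIONS

For completeness, Theorems 11 and 12 of [1] are derived here. Neither is used in Sec 3.

### Solving the Given Problem

**Theorem 2**

Under the hypotheses of Theorem 1, let $u^*$ solve problem 2. Suppose that $K$ is a neighborhood of $u^*$ in $U$, as it is when $\phi$ and the $-f_i$ are convex. Then $x^*=X(u^*)$ solves problem 1, and $\phi(x^*)=\gamma(u^*)$.

*Proof:* For $v\in U$ and small $t>0$, the point $u^*+t(v-u^*)$ lies in $D$ by Theorem 1(a). Maximality and Eq 5 give

$$\langle v-u^*,f(x^*)\rangle\ge0.$$

The choices $v=u^*+e^i$ show that $x^*$ is feasible. The choice $v=0$ shows that $\phi(x^*)\le\lambda(x^*,u^*)=\gamma(u^*)$. Both conclusions now follow from Eq 3. ∎

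### Existence of an Optimal Multiplier

The converse is the multiplier theorem of Slater [7], which Falk proves by separating two convex sets. It can be proved directly by removing one constraint at a time. The step used is the classical one-dimensional step in the proof of the Hahn–Banach theorem, and no novelty is claimed for it.

**Theorem 3**

Let $\phi,-f_1,\dots,-f_m$ be convex on a convex set $C$, and suppose that some $x^0\in C$ has $f_i(x^0)>0$ for all $i$. If $x^*$ solves problem 1, then problem 2 has a solution $u^*$, and $\gamma(u^*)=\phi(x^*)$.

*Proof:* Put $C_k=\{x\in C:f_1(x),\dots,f_k(x)\ge0\}$, with $C_0=C$. Suppose that $\psi$ is convex on $C$ and nonnegative on $C_k$, where $k\ge1$. Define

$$t=\inf\{\psi(x)/f_k(x):x\in C_{k-1},\ f_k(x)>0\}.$$

The point $x^0$ is admissible, so $0\le t<\infty$.

The function $\psi-tf_k$ is nonnegative on $C_{k-1}$. This is clear where $f_k\ge0$. For the remaining points, let $x,y\in C_{k-1}$ satisfy $f_k(x)>0>f_k(y)$. Their convex combination with weights proportional to $1/f_k(x)$ and $-1/f_k(y)$ lies in $C_k$, by concavity of the $f_i$. The convexity of $\psi$ then gives

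$$\psi(x)/f_k(x)\ge\psi(y)/f_k(y).$$

Taking the infimum over $x$ and multiplying by $f_k(y)<0$ yields $tf_k(y)\le\psi(y)$, as required.

Start with $\psi=\phi-\phi(x^*)$. For $k=m,\dots,1$ in turn, set $u_k^*=t$ and replace $\psi$ by the convex function $\psi-tf_k$. At the end,

$$\lambda(x,u^*)\ge\phi(x^*)\ge\lambda(x^*,u^*)\qquad(x\in C).$$

Hence $u^*\in D$ and $\gamma(u^*)=\phi(x^*)$. By Eq 3, $u^*$ solves problem 2. ∎
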